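# Equivalence of Prob-Solvable Loops with Standard Draws: Bisimilarity Is Decidable, Equality of All Moments Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a Prob-solvable loop can be computed in closed form, one order at a time. This can show that two loops differ, but not that they agree: there are infinitely many orders, and non-linear updates produce distributions that their moments do not determine. We overcome both obstacles for guard-free loops with polynomial assignments, algebraic coefficients, finite probabilistic choices, and *standard draws* (normal, or gamma and beta with rational shape parameters). For these loops we decide probabilistic bisimilarity, also when some variables are hidden. We further decide equality of distributions after a fixed number of iterations, and equality of the distributions of entire runs when all variables are observed. The algorithms rest on a uniqueness theorem: two semialgebraic functions of finitely many standard draws have the same distribution if all their moments are finite and equal. In contrast, it is undecidable whether two multi-path Prob-solvable loops have the same moments of all orders at every iteration.

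## 1 Introduction

The variables of a probabilistic program are distributions, and expected values describe them only in part. For this reason Bartocci, Kovács and Stankovič [1] introduced *Prob-solvable loops* and showed how to compute their *moment-based invariants*, that is, closed forms for the moments of any given order. Their motivating example is a pair of loops with equal means and different variances.

This paper asks when moments can prove that two loops behave *in the same way*. Consider Fig. 1. The variable $x$ has the same moments in all three loops, for every order and at every iteration. Loops (A) and (B) are equivalent, because $y$ has the same distribution in both. Loop (C) differs from them after one iteration. Its moments agree with theirs because of Stieltjes' identity
$$\int_0^\infty y^{4k+3}e^{-y}\sin y\,dy=0\qquad(k\in\mathbb N).$$
So even the complete list of moments of the Prob-solvable loop (A) does not determine its distribution. The same happens for the cube of a normal draw [3].

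```
(A) x := 0; while true: y := gamma(4);           x := x+y^4 [1/2] x-y^4
(B) x := 0; while true: y := gamma(5)*beta(4,1); x := x+y^4 [1/2] x-y^4
(C) x := 0; while true: y := gamma(4);           x := x+y^4 [(1+sin y)/2] x-y^4
```
**Fig. 1.** Three loops with the same moments of $x$. The statement `x := u [p] v` assigns `u` with probability `p` and `v` otherwise.

A second obstacle is that an algorithm can compare only finitely many orders, and it has to know when to stop.

We show that the sine in (C) is essential: among distributions built from finitely many standard draws by semialgebraic operations, finite moments do identify the distribution. For polynomial programs we then compute how many moments must be compared. Repeating this comparison in a refinement procedure decides bisimilarity. The procedure needs no closed forms, so it covers all guard-free polynomial loops with standard draws, whether or not they are Prob-solvable.

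**Contributions.** (1) We prove that moments separate semialgebraic images of exponential-semialgebraic densities, provided that all moments are finite (Theorem 1). (2) For loop-free, guard-free polynomial programs with standard draws, we compute an order $K$ such that the moments up to order $K$ decide equality in distribution, for all values of the inputs and symbolic constants (Theorem 2). (3) For loops with such bodies and constant branch probabilities, we decide bisimilarity (Algorithm 1, Theorem 3) and equality of the distributions of fully observed runs (Corollary 1). (4) We prove that equality of all moment-based invariants is undecidable for multi-path Prob-solvable loops, as is equality of the distributions of partially observed runs (Theorem 4).

## 2 Preliminaries

We write $\mathbb N=\{0,1,\dots\}$. The distribution of a random vector $X$ is $\mathrm{Law}(X)$, and its *moments of order $k$* are the numbers $E[X^\alpha]$ with $\alpha\in\mathbb N^m$ and $|\alpha|=k$. The image of a measure $\mu$ under a map $F$ is $F_*\mu$. The letter $C$ denotes constants that may change from line to line.

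### 2.1 Semialgebraic Functions

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. A map is semialgebraic if its graph is. Such a map has a semialgebraic, hence Borel, right inverse on its image [6]. We use the following case of [7, Theorem 1.5], in which there are no parameters.

**Proposition 1 (Rectilinearisation).** *Let $\mathcal F$ be a finite set of positive semialgebraic functions on $\Omega\subseteq\mathbb R^r$. Up to a null set, $\Omega$ is a finite disjoint union of images of analytic diffeomorphisms $\psi$ with the following properties. The domain of $\psi$ is $B\times(0,1)^p$, with $B\subseteq\mathbb R^{r-p}$ open and bounded. The function $|\det D\psi|$ and all $f\circ\psi$ with $f\in\mathcal F$ have the form*
$$y_1^{a_1}\cdots y_p^{a_p}\,U(y_0,y_1,\dots,y_p)\qquad(y_0\in B),$$
*where $a_j\in\mathbb Q$ and $U$ is positive and analytic on a neighbourhood of $\overline B\times[0,1]^p$.*

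### 2.2 Growth of Holomorphic Functions

Both of the following facts are classical [8, Chapter V].

**Proposition 2 (Phragmén–Lindelöf).** *Let $\Sigma$ be a closed sector of opening at most $\pi/2$, possibly with an open disc around its vertex removed. If $F$ is holomorphic on $\Sigma$, bounded on $\partial\Sigma$, and $|F(s)|\le \exp(C(1+|s|)^{3/2})$, then $F$ is bounded on $\Sigma$.*

**Proposition 3 (Carlson).** *Let $F$ be holomorphic on $\operatorname{Re}s\ge0$, with $|F(s)|\le C^{1+|s|}$ and $|F(i\tau)|\le Ce^{c|\tau|}$ for some $c<\pi$. If $F$ vanishes on $\mathbb N$, then $F=0$.*

## 3 Programming Model: Polynomial Loops

A *standard draw* is a random variable with the distribution $N(0,1)$, $\mathrm{Gamma}(\alpha,1)$ or $\mathrm{Beta}(\alpha,\beta)$, where $\alpha,\beta>0$ are rational. General normal, uniform, exponential and Laplace variables are affine combinations of standard draws. All coefficients of programs lie in a real number field $\mathbb K$.

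**Definition 1 (Polynomial kernel).** A *polynomial kernel* from $\mathbb R^l$ to $\mathbb R^m$ is a map
$$\mathcal K(x)=\sum_{i=1}^J p_i\,\mathrm{Law}\big(f_i(x,\xi)\big),\tag{1}$$
where $(p_i)$ is a probability vector, $\xi$ is a finite vector of independent standard draws, and the *branches* $f_i$ are polynomial maps.

Every loop-free sequence of polynomial assignments, standard draws and probabilistic choices denotes a polynomial kernel. A symbolic constant is an input variable that is never updated.

**Polynomial Loops.** A *polynomial loop* is a program `I; while(true){U}`, where `I` denotes a polynomial kernel from $\mathbb R^0$ to $\mathbb R^m$ and `U` denotes one from $\mathbb R^m$ to $\mathbb R^m$. We write $x(n)$ for the state after $n$ iterations. The loop comes with a polynomial *observation* map $o$, for example the projection to its visible variables.

**Prob-Solvable Loops.** We call a polynomial loop *Prob-solvable* if each branch of its body is a sequence of updates
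$$x_j:=a_jx_j+P_j(x_1,\dots,x_{j-1}),\qquad j=1,\dots,m,$$
where $a_j$ and the coefficients of the polynomial $P_j$ may depend on the draws. The choice of a branch may affect several variables at once, as in the *multi-path* loops of [1]. Each moment of such a loop satisfies a computable linear recurrence in $n$ with constant coefficients [1, 2].

**Equivalence of Loops.** Take two polynomial loops whose observations lie in the same space. Let $S=\mathbb R^m\sqcup\mathbb R^{m'}$ be the disjoint union of their state spaces. The two bodies define one kernel $\mathcal K$ on $S$, and the two observations define one map $o$. A *polynomial map on $S$* is a pair of polynomial maps with a common target. We use the usual notion of bisimulation [9, 10].

**Definition 2 (Bisimilarity).** An equivalence relation $R$ on $S$ is a *bisimulation* if $xRy$ implies that $o(x)=o(y)$ and that $\mathcal K(x)$ and $\mathcal K(y)$ agree on all $R$-closed Borel sets. Here a set is *$R$-closed* if it is a union of classes of $R$. The loops are *bisimilar* if, for some bisimulation $R$, their initial distributions agree on all $R$-closed Borel sets.

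## 4 Moments Separate Program Distributions

The result of this section holds for a larger class than polynomial kernels.

**Definition 3 (Tame random vector).** A random vector is *tame* if it has the distribution of $f(\xi)$, where $\xi$ has a density
$$e^{-g}\,h_1^{c_1}\cdots h_k^{c_k}$$
on a semialgebraic set $\Omega\subseteq\mathbb R^r$. Here $f,g,h_j$ are semialgebraic, $g\ge0$, $h_j>0$ and $c_j\in\mathbb R$.

Vectors of independent standard draws have such densities. A finite probabilistic choice is a semialgebraic function of one more uniform draw. Hence all distributions (1) are tame, and they have finite moments. Bounded executions remain tame if we allow polynomial guards, division, roots, and conditioning on semialgebraic events of positive probability.

**Theorem 1 (Completeness of moments).** *Let $X$ and $Y$ be tame random vectors in $\mathbb R^m$. If their moments of all orders are finite and equal, then $\mathrm{Law}(X)=\mathrm{Law}(Y)$.*

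The proof interpolates the moments of a variable $Z\ge1$ by the function $E[Z^s]$. This function may grow too fast for Carlson's theorem. We show that its fast-growing part decays correspondingly fast on the imaginary axis, and that this makes up for the growth. Throughout the section, $s=\sigma+i\tau$.

**Definition 4 (Balanced function).** An entire function $F$ has *growth* $a>0$ if
$$|F(s)|\le C^{1+|s|}(1+\sigma)^{a\sigma}\qquad(\sigma\ge0).$$
An entire function $M$ is *balanced* if it has some growth, is bounded on the imaginary axis, and satisfies the following condition. For all $0<\theta<b$ and each sign there is a decomposition $M=D_\pm+R_\pm$ into entire functions such that $R_\pm$ has growth $b$ and
$$|D_\pm(\pm i\tau)|\le Ce^{-\pi\theta\tau/2}\qquad(\tau\ge0).$$

Balanced functions form a vector space.

*Proof of Theorem 1.* Fix $v\in\mathbb R^m$ and $c\in\mathbb R$, and put
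$$Z=1+(\langle v,X\rangle+c)^2,\qquad Z'=1+(\langle v,Y\rangle+c)^2 .$$
These variables are tame and have equal finite moments. The function $M(s)=E[Z^s]-E[Z'^s]$ vanishes on $\mathbb N$, and it is balanced by Lemma 1 below. By Lemma 2 below, $M=0$. Taking $s=i\tau$ shows that $\log Z$ and $\log Z'$ have the same characteristic function.

Hence $|\langle v,X\rangle+c|-c$ and $|\langle v,Y\rangle+c|-c$ have the same distribution. Letting $c\to\infty$, so do $\langle v,X\rangle$ and $\langle v,Y\rangle$. Since $v$ was arbitrary, $X$ and $Y$ have the same characteristic function. ∎

It remains to prove the two lemmas.

**Lemma 1.** *If $Z\ge1$ is tame and has finite moments of all orders, then $E[Z^s]$ is balanced.*

*Proof. Step 1: reduction to one-dimensional integrals.* Write $Z=f(\xi)$ as in Definition 3. After removing a null set and adjusting a constant factor, we may assume $f\ge1$ and $g\ge1$. Apply Proposition 1 to $f,g,h_1,\dots,h_k$ and substitute $y_j=e^{-\eta_j}$. Then $E[Z^s]$ is a finite sum of integrals
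$$M(s)=\int_B\int_{(0,\infty)^p}\exp\Big(s(\langle\alpha,\eta\rangle+u_1)-e^{\langle\beta,\eta\rangle+u_2}+\langle\gamma,\eta\rangle+u_3\Big)\,d\eta\,dy_0 .$$
Here $\alpha,\beta,\gamma\in\mathbb R^p$. Each $u_i$ is real analytic near $\overline B\times[0,1]^p$ and is evaluated at $(y_0,e^{-\eta_1},\dots,e^{-\eta_p})$. It suffices to treat one such $M$. It is entire because all moments are finite, and $|M(i\tau)|\le1$.

Since $f,g\ge1$, all $\alpha_j$ and $\beta_j$ are non-negative. If $\beta_j=0$, then integrability in $\eta_j$ at $s=k$ requires $k\alpha_j+\gamma_j<0$ for every $k\in\mathbb N$. Thus
$$\beta_j=0\quad\Longrightarrow\quad\alpha_j=0\ \text{ and }\ \gamma_j<0.\tag{2}$$

Let $I=\{j:\alpha_j>0\}$. If $I$ is empty, then $|M(s)|\le C^{1+|s|}$ and we take $D_\pm=0$. Otherwise write $\eta_I=\ell\omega$, where $\ell>0$ and $\omega$ lies in the simplex $\{\omega\in(0,\infty)^I:\langle\alpha_I,\omega\rangle=1\}$. Then $d\eta_I=\ell^{|I|-1}d\ell\,d\omega$ for a finite measure $d\omega$. Collect the variables other than $\ell$ in $\zeta=(y_0,\eta_{I^c},\omega)$, and set
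$$\kappa=\langle\beta_I,\omega\rangle,\qquad \nu=\langle\gamma_I,\omega\rangle,\qquad \Lambda=e^{\langle\beta_{I^c},\eta_{I^c}\rangle},\qquad d\mu=e^{\langle\gamma_{I^c},\eta_{I^c}\rangle}dy_0\,d\eta_{I^c}\,d\omega .$$
We obtain
$$M(s)=\int\!\!\int_0^\infty \ell^{|I|-1}\exp\Big(s(\ell+u_1)-\Lambda e^{\kappa\ell+u_2}+\nu\ell+u_3\Big)\,d\ell\,d\mu(\zeta).\tag{3}$$
The function $\nu$ is bounded and $\Lambda\ge1$. By (2), $\kappa\ge\kappa_0:=\min_{j\in I}\beta_j/\alpha_j>0$. Also by (2), $\Lambda^{-N}$ is $\mu$-integrable for large $N$. Hence $e^{-\delta\Lambda}$ is $\mu$-integrable for every $\delta>0$.

*Step 2: large $\kappa$ gives small growth.* Fix $a,\delta,C_0>0$. For $\kappa\ge1/a$ and $t\ge0$ we have $2\Lambda e^{\kappa t}\ge\Lambda+e^{t/a}$. The substitution $y=e^{t/a}$ and Stirling's formula give, for $\sigma\ge0$,
$$\int_{\kappa\ge1/a}\int_0^\infty e^{(\sigma+C_0)t-\delta\Lambda e^{\kappa t}}dt\,d\mu\le C^{1+\sigma}\,\Gamma\big(a(\sigma+C_0)\big)\le C^{1+\sigma}(1+\sigma)^{a\sigma}.\tag{4}$$
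So the part of (3) where $\kappa\ge1/a$ has growth $a$. In particular, $M$ has growth $1/\kappa_0$.

*Step 3: small $\kappa$ gives vertical decay.* Let $0<\theta<b$. Choose $\Theta,\varepsilon>0$ with
$$\Theta-\varepsilon\ge\pi\theta/2,\qquad \Theta/b+\varepsilon<\pi/2 .$$
For $\ell=t+i\phi$ with $t>0$ and $|\phi|\le\Theta$,
$$|e^{-\ell\omega_j}-e^{-t\omega_j}|\le\Theta\,\omega_je^{-t\omega_j}\le\Theta/t .$$
This bound does not depend on $\omega$. The $u_i$ extend holomorphically, with bounded derivatives, to a complex neighbourhood of $\overline B\times[0,1]^p$. Hence there is a $T$, independent of $\zeta$, such that on the half-strip $t\ge T$, $|\phi|\le\Theta$ the $u_i$ are holomorphic in $\ell$, uniformly bounded, and satisfy $|\operatorname{Im}u_i|\le\varepsilon$.

Suppose that $\kappa<1/b$. On the half-strip we have $|\operatorname{Im}(\kappa\ell+u_2)|\le\Theta/b+\varepsilon<\pi/2$. Therefore
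$$\operatorname{Re}\big(\Lambda e^{\kappa\ell+u_2}\big)\ge\delta\Lambda e^{\kappa t}$$
with $\delta>0$ independent of $\zeta$. By Cauchy's theorem, we may replace the path of the inner integral in (3) by
$$0\to T\to T\pm i\Theta\to\infty\pm i\Theta .$$
On the first two segments the integrand is at most $C^{1+|s|}e^{-\delta\Lambda}$, after decreasing $\delta$ if necessary. Let $R_\pm$ be their contribution, integrated over $\{\kappa<1/b\}$, plus the part of (3) where $\kappa\ge1/b$. This function is entire, and it has growth $b$ by Step 2.

The rest, $D_\pm=M-R_\pm$, is the contribution of the last segment. On that segment, for $s=\pm i\tau$ with $\tau\ge0$,
$$|e^{s(\ell+u_1)}|\le e^{-(\Theta-\varepsilon)\tau}\le e^{-\pi\theta\tau/2}.$$
The other factors do not depend on $\tau$, and they are absolutely integrable by (4) with $a=1/\kappa_0$ and $\sigma=0$. ∎

**Lemma 2.** *A balanced function $M$ that vanishes on $\mathbb N$ is zero.*

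*Proof.* Put $w_a(s)=(1+s)^{-as}$, using the principal branch. Since $|w_a(s)|=|1+s|^{-a\sigma}e^{a\tau\arg(1+s)}$, we have
$$e^{-a|\tau|}\le(1+\sigma)^{a\sigma}|w_a(s)|\le e^{a\pi|\tau|/2}\qquad(\sigma\ge0).\tag{5}$$

**Claim.** *If $M$ has growth $a$ and $0<b<a<b+2$, then $M$ has growth $b$.*

After finitely many uses of the claim, $M$ has growth $1$. By (5), Proposition 3 then applies to $Mw_1$ with $c=\pi/2$, and so $M=0$.

To prove the claim, choose $\theta\in(0,b)$ and $c$ with $a<c<\theta+2$. Take $D_\pm,R_\pm$ from Definition 4. For a parameter $\varrho\ge1$, put
$$k(z)=\frac{\varrho^{(c-b)z}\,w_c(z)}{\sin\pi z},\qquad G=Mk .$$
Below, constants $C$ do not depend on $\varrho$. The function $G$ is holomorphic for $\operatorname{Re}z\ge0$, because $M$ vanishes on $\mathbb N$.

Let $\Gamma$ be the boundary of $\{|z|\ge\frac12,\ |\arg z|\le\frac\pi4\}$. It consists of an arc and two rays $L_\pm$. Since $c>a$, the function $G$ decays faster than any exponential on these rays. It does so too on the vertical segments joining them at $\operatorname{Re}z\in\mathbb N+\frac12$, where $|\sin\pi z|\ge1$. Cauchy's formula therefore gives, for real $s\ge1$,
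$$G(s)=\frac1{2\pi i}\int_\Gamma\frac{G(z)}{z-s}\,dz .\tag{6}$$
Let $\Sigma_\pm=\{|z|\ge\frac12,\ \frac\pi4\le\pm\arg z\le\frac\pi2\}$. On these sets $|\sin\pi z|\ge C^{-1}e^{\pi|\operatorname{Im}z|}$. On them and on $\Gamma$ we have $|z-s|\ge\frac12$. The arc contributes at most $C\varrho^{(c-b)/2}$ to (6). On $L_\pm$ we split $G=R_\pm k+D_\pm k$.

*The terms $R_\pm k$.* Let $z\in L_\pm$ and $x=\operatorname{Re}z$. By (5) and the inequality $(y/x)^x\le e^y$ for $y>0$,
$$|R_\pm(z)k(z)|\le Ce^{-x}\Big(\frac{C\varrho}{1+x}\Big)^{(c-b)x}\le Ce^{-x}e^{C\varrho}.$$
These terms contribute at most $Ce^{C\varrho}$.

*The terms $D_\pm k$.* By symmetry it suffices to treat $H=D_+k$. Put $\delta=\pi(\theta+2-c)/2>0$. For $\tau\ge\frac12$ we have $|H(i\tau)|\le Ce^{-\delta\tau}$, uniformly in $\varrho$. Since $D_+=M-R_+$ has growth $a<c$, the function $H$ is of exponential type on $\Sigma_+$ and decays faster than any exponential on $L_+$. By Proposition 2, $H(z)e^{-i\delta z}$ is bounded on $\Sigma_+$ for each fixed $\varrho$.

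Thus $H$ decays exponentially on $\Sigma_+$, and we may move the path $L_+$ to an arc of $|z|=\frac12$ followed by the imaginary axis. The arc contributes at most $C\varrho^{(c-b)/2}$, and the axis at most $C$.

Altogether, $|G(s)|\le Ce^{C\varrho}$ for all real $s\ge1$ and all $\varrho\ge1$. Choosing $\varrho=1+s$ gives
$$|M(s)|\le|G(s)|\,\varrho^{-(c-b)s}(1+s)^{cs}\le C^{1+s}(1+s)^{bs}.$$
Hence $|Mw_b|\le C^{1+|s|}$ on the positive real axis, and by (5) also on the imaginary axis. In the right half-plane, $|Mw_b|\le\exp(C(1+|s|)^{3/2})$. Apply Proposition 2 in the upper and lower quadrants to $M(s)w_b(s)e^{-A(1\mp i)s}$, with $A$ large. It gives $|Mw_b|\le C^{1+|s|}$ in the whole half-plane. By (5), $M$ has growth $b$. ∎

## 5 Deciding Equivalence by Moments

**Loop-Free Programs.** We first make Theorem 1 effective.

**Theorem 2 (Finitely many moments).** *Given polynomial kernels $\mathcal K,\mathcal K'$ from $\mathbb R^l$ to $\mathbb R^m$, one can compute $K\in\mathbb N$ such that, for every $x\in\mathbb R^l$,*
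$$\mathcal K(x)=\mathcal K'(x)\iff \mathcal K(x)\text{ and }\mathcal K'(x)\text{ have equal moments up to order }K .$$
*The same holds when the branch probabilities are polynomials in $x$, for all $x$ at which they form probability vectors.*

*Proof.* We may assume that both kernels use the same vector $\xi$ of draws. List the branches of both as $f_1,\dots,f_J$. Let $q_i$ be the probability of $f_i$, negated for the branches of $\mathcal K'$. Standard draws have rational moments, so
$$\delta_k(x,v)=\sum_{i=1}^Jq_i\,E\big[\langle v,f_i(x,\xi)\rangle^k\big]$$
is a computable polynomial in $\mathbb K[x,v]$. The moments of order $k$ agree at $x$ exactly when $\delta_k(x,v)=0$ for all $v\in\mathbb R^m$.

For $K=0,1,\dots$, compute the minimal primes $\mathfrak p$ of the ideal $(\delta_0,\dots,\delta_K)$. For each $\mathfrak p$, decide whether $\delta_k\in\mathfrak p$ for *all* $k$, by applying Lemma 3 below over the fraction field of $\mathbb K[x,v]/\mathfrak p$. Stop when every answer is positive. By Hilbert's basis theorem, some $(\delta_0,\dots,\delta_K)$ contains all $\delta_k$, so the search stops.

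When it stops, every $\delta_k$ lies in the radical of $(\delta_0,\dots,\delta_K)$. So if the moments up to order $K$ agree at $x$, all moments agree at $x$, and Theorem 1 gives $\mathcal K(x)=\mathcal K'(x)$. The converse is clear. ∎

The values of the symbolic constants that make two loop-free programs equivalent are therefore given by finitely many computable polynomial equations. Unrolling gives the same result for the observations of two polynomial loops after any fixed number of iterations.

The auxiliary lemma uses the dimension count of Lipshitz [11] and Zeilberger [12]. We prove it in algebraic form, because we need it over fields in which no integral is available.

**Lemma 3.** *Let $L$ be an explicitly given, finitely generated field of characteristic zero. Extend expectation $L$-linearly to $L[\xi_1,\dots,\xi_r]$. Given $q_i\in L$ and $\varphi_i\in L[\xi]$ for $i\le J$, one can decide whether $\delta_k=\sum_iq_iE[\varphi_i^k]$ is zero for all $k$.*

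*Proof.* According to whether $\xi_j$ is normal, gamma or beta, let $S_j$ be the operator
$$\partial_j-\xi_j,\qquad \xi_j\partial_j+\alpha-\xi_j,\qquad\text{or}\qquad \xi_j(1-\xi_j)\partial_j+\alpha-(\alpha+\beta)\xi_j .$$
Integration by parts gives $E\circ S_j=0$ on polynomials.

Let $t$ be a new indeterminate. Let $W^j_N$ be the $L(t)$-span of the operators $\xi_j^a\partial_j^b$ with $a+b\le N$. The Weyl algebra has no zero divisors, so for $N\ge3$ the quotient $W^j_N/S_jW^j_{N-3}$ has dimension $\binom{N+2}2-\binom{N-1}2=3N$. Let $W_N=\bigotimes_jW_N^j$, and let $\overline W_N$ be the tensor product of these quotients. Then $\dim\overline W_N=(3N)^r$. If $T\in W_N$ has image zero in $\overline W_N$, then $E\circ T=0$.

Let $d\ge3$ bound the degrees of the $\varphi_i$. For $0\le h,b_1,\dots,b_r\le n$, define
$$T_{i,h,b}=\varphi_i^h\prod_{j=1}^r\big(\partial_j-t\,(\partial_j\varphi_i)\big)^{b_j}\in W_N,\qquad N=(r+1)dn .$$
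There are $(n+1)^{r+1}$ tuples $(T_{i,h,b})_{i\le J}$, which exceeds $J(3N)^r$ for large $n$. Linear algebra in $\overline W_N^{\,J}$ therefore yields $c_{h,b}\in L[t]$, not all zero, such that
$$E\circ\sum_{h,b}c_{h,b}T_{i,h,b}=0\qquad\text{for every }i .$$
This identity extends coefficientwise to $L[\xi][[t]]$.

Choose $b^0$ of least total degree such that some $c_{h,b^0}$ is non-zero, and apply the identity to $e^{t\varphi_i}\xi^{b^0}$. Since $T_{i,h,b}(e^{t\varphi_i}P)=\varphi_i^he^{t\varphi_i}\partial^bP$, only the terms with $b=b^0$ remain. Multiplying by $q_i$ and summing over $i$ gives
$$\sum_hc_{h,b^0}(t)\,\Phi^{(h)}(t)=0,\qquad\text{where }\ \Phi(t)=\sum_k\delta_k\frac{t^k}{k!}.$$

This non-zero differential operator sends $t^k$ to $\chi(k)t^{k+k_0}$ plus higher terms, for a fixed integer $k_0$ and a non-zero polynomial $\chi$ over $L$. If $\Phi\ne0$, then the least $k$ with $\delta_k\ne0$ is a root of $\chi$. We compute the roots of $\chi$ in $\mathbb N$ by writing its coefficients in a $\mathbb Q$-basis of their span, and we test $\delta_k=0$ at each of them. ∎

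**Loops.** Algorithm 1 starts from the observation map. In each round it adds enough one-step moments to determine the distribution of the current map after one iteration.

---

**Algorithm 1** Bisimilarity of Polynomial Loops

**Input:** two polynomial loops with joint state space $S$, kernel $\mathcal K$, observation $o$, and initial distributions $\mu,\mu'$

**Output:** a polynomial map $F$ on $S$, and whether the loops are bisimilar

1. Set $F_0:=o$ and $j:=0$.
2. Apply Theorem 2 to the kernels $(x,y)\mapsto F_{j*}\mathcal K(x)$ and $(x,y)\mapsto F_{j*}\mathcal K(y)$, on each of the four components of $S\times S$. Let $K_j$ be the largest order obtained.
3. Set $F_{j+1}(x):=\Big(F_j(x),\ \big(\int F_j^\alpha\,d\mathcal K(x)\big)_{|\alpha|\le K_j}\Big)$.
4. Write $R_j=\{(x,y)\in S\times S:F_j(x)=F_j(y)\}$. If $R_{j+1}\ne R_j$, increase $j$ and go to line 2.
5. Set $F:=F_j$. Return $F$ and the result of testing $F_*\mu=F_*\mu'$ by Theorem 2.

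---

**Theorem 3 (Termination and correctness).** *Algorithm 1 terminates on every pair of polynomial loops. The relation $F(x)=F(y)$ is the largest bisimulation, and the final test succeeds exactly when the loops are bisimilar.*

*Proof.* Each $F_j$ is a computable polynomial map. The test in line 4 is a first-order sentence over the reals, so it is decidable. The $R_j$ form a descending chain of algebraic sets. By Hilbert's basis theorem the chain stabilises, so the algorithm terminates. By the choice of $K_j$,
$$xR_{j+1}y\iff xR_jy\ \text{ and }\ F_{j*}\mathcal K(x)=F_{j*}\mathcal K(y).\tag{7}$$

Let $R$ be any bisimulation. Then $R\subseteq R_0$. If $R\subseteq R_j$, then $F_j^{-1}(B)$ is $R$-closed for every Borel set $B$, and (7) gives $R\subseteq R_{j+1}$. Hence $R$ is contained in every $R_j$.

Now let $j$ be the final index, and let $\varsigma$ be a semialgebraic right inverse of $F$ on $F(S)$. Every $R_j$-closed Borel set $A$ equals $F^{-1}(B)$ for the Borel set $B=\varsigma^{-1}(A)$. So two measures agree on the $R_j$-closed Borel sets exactly when their images under $F$ are equal. Since $R_{j+1}=R_j$, (7) shows that $R_j$ is a bisimulation, and hence the largest one.

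An $R_j$-closed set is closed under every bisimulation. The loops are therefore bisimilar exactly when $\mu$ and $\mu'$ agree on the $R_j$-closed Borel sets, that is, when $F_*\mu=F_*\mu'$. ∎

*Example 1.* Consider the body `x := x+g1; y := y+g2; s := s+x*g3+y*g4`, with independent standard normal draws and only $s$ observed. After one iteration, the second moment of $s$ is $s^2+x^2+y^2+2$. So states related by $R_1$ agree on $(s,x^2+y^2)$. By rotation invariance of the draws, the next distribution of this pair depends only on its current value. Hence $R_2=R_1$, and two states are bisimilar exactly when they agree on $(s,x^2+y^2)$.

**Corollary 1 (Fully observed runs).** *For two polynomial loops over the same variables, it is decidable whether their runs $(x(0),x(1),\dots)$ have the same distribution.*

*Proof.* Let $o$ be the identity in both loops. We show that the runs have the same distribution exactly when the loops are bisimilar.

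In either loop, $F(x(n))$ is a Markov chain with transition kernel $z\mapsto F_*\mathcal K(\varsigma(z))$. If the loops are bisimilar, the two chains start from the same distribution. Since $o$ is a component of $F$, the runs have the same distribution.

Conversely, suppose that the runs have the same distribution. Let $G_j\subseteq\mathbb R^m$ be the set of points whose two copies in $S$ are related by $R_j$. We show by induction on $j$ that $x(n)\in G_j$ almost surely, for all $n$. This is clear for $G_0=\mathbb R^m$. Assume it for $j$. The pair $(x(n),x(n+1))$ has the same distribution in both loops. So, for almost every value of $x(n)$, the two bodies give the same next distribution, and this distribution is carried by $G_j$. By (7), $x(n)\in G_{j+1}$ almost surely. Taking $n=0$ and the final $j$ gives $F_*\mu=F_*\mu'$. ∎

## 6 Equality of All Moment-Based Invariants

By Theorem 1, two Prob-solvable loops in the sense of Section 3 have the same moments of all orders at all iterations exactly when their states $x(n)$ have the same distribution for each $n$. For a fixed order and all $n$, equality of moments is decidable using the recurrences of [1, 2]. For a fixed $n$ and all orders, it is decidable by Theorem 2. The two cannot be combined.

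**Theorem 4 (Undecidability).** *The following problems are undecidable for pairs of multi-path Prob-solvable loops, even with integer coefficients, rational branch probabilities and no continuous draws:*

(a) *Do the two loops have the same moments of all orders at every iteration?*

(b) *For a given variable $w$, does $(w(0),w(1),\dots)$ have the same distribution in both loops?*

*Proof.* We reduce from halting of deterministic two-counter machines started with zero counters [13]. Let the states be $0,\dots,L$, where $0$ is initial and $L\ge1$ is the halting state, which has no outgoing transition. A transition $\iota$ has a source $\mathrm{src}$ and a target $\mathrm{tgt}$. It increments a counter, decrements a positive counter, or tests that a counter is zero. Let $d_j\in\{-1,0,1\}$ be its effect on counter $j$. Let $z_j=1$ if it tests counter $j$ for zero, and $z_j=0$ otherwise. Let $h=1$ if $\mathrm{tgt}=L$, and $h=0$ otherwise.

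For each transition $\iota$ and each bit $b\in\{0,1\}$, define the branch $\mathrm{Step}(\iota,b)$:
$$\begin{aligned}
t&:=t+1\\
q&:=q+\mathrm{tgt}-\mathrm{src}\\
c_j&:=(1-z_j)\,c_j+d_j\qquad(j=1,2)\\
k&:=k+d_1+d_2\\
a&:=(c_1+1)(c_2+1)\textstyle\prod_{i=1}^L\big((q-\mathrm{tgt})^2-i^2\big)\\
u&:=u+b\,a\\
v&:=v+b\,a\,t\\
p&:=(1-2b)\,p\\
s&:=h\,p\,\big(4\big((k-c_1-c_2)u-v\big)+1\big).
\end{aligned}$$
Initially $p=1$ and all other variables are $0$. For $\epsilon\in\{1,-1\}$, the branch Reset executes $s:=\epsilon s$ and restores all other variables to their initial values. In each iteration, the loop $\mathcal P_\epsilon$ executes Reset with probability $\frac12$. Otherwise it executes a Step with $(\iota,b)$ chosen uniformly. This loop is Prob-solvable.

Let $Y_l$ be the value of $s$ after $l\ge1$ consecutive Steps from the initial values. It does not depend on the earlier value of $s$.

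**Claim.** *$Y_l$ and $-Y_l$ have different distributions exactly when the machine halts after precisely $l$ transitions.*

Condition on the transitions $\iota_1,\dots,\iota_l$. They determine the integers
$$e=k(l)-c_1(l)-c_2(l),\qquad n_t=a(t)\,(e-t)\quad(1\le t\le l),$$
and we have
$$Y_l=h\,(-1)^{b_1+\dots+b_l}\Big(4\sum_tb_tn_t+1\Big),$$
where $h$ belongs to $\iota_l$. If $h=0$, then $Y_l=0$. If $h=1$, the conditional probabilities satisfy the identity of Laurent polynomials
$$\sum_{i\in\mathbb Z}\big(\Pr[Y_l=4i+1]-\Pr[Y_l=-4i-1]\big)X^i=2^{-l}\prod_{t=1}^l(1-X^{n_t}).$$
So the conditional distribution is asymmetric exactly when $h=1$ and all $n_t$ are non-zero.

If $\iota_1,\dots,\iota_l$ is a run of the machine, then $q(t)=\mathrm{tgt}(\iota_t)$ and $c_j(t)\ge0$ for all $t$, and $e=0$. Thus all $n_t$ are non-zero. Conversely, suppose that all $n_t$ are non-zero. We check that the sequence is a run.

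- *The states match.* Inductively, $q(t-1)\in\{0,\dots,L\}$. So $q(t)-\mathrm{tgt}(\iota_t)=q(t-1)-\mathrm{src}(\iota_t)$ lies in $[-L,L]$, and $a(t)\ne0$ forces it to be zero.
- *The decrements are enabled.* The first negative value of a counter would be $-1$, which $a(t)\ne0$ excludes.
- *The zero tests are correct.* The number $e$ is the sum of the counter values erased by zero tests. These values are non-negative, and $0\le e\le k(l)\le l$. Since $e\ne t$ for $t=1,\dots,l$, we have $e=0$.

The machine is deterministic, so at most one sequence of length $l$ is a halting run. This proves the claim.

For (a), compare $\mathcal P_1$ with $\mathcal P_{-1}$. Condition on which of the first $n$ iterations are Resets. If the last iteration is a Step, or if there is no Step, the state does not depend on $\epsilon$. Otherwise the iterations end with a maximal block of $l$ Steps followed by $j\ge1$ Resets. Then $s$ is distributed as $\epsilon^jY_l$, and the other variables have their initial values.

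If the machine never halts, the claim shows that the two state distributions agree for all $n$. If it halts after $l$ transitions, then for every $n>l$ the two distributions of $s(n)$ differ by a positive multiple of $\mathrm{Law}(Y_l)-\mathrm{Law}(-Y_l)\ne0$. They have finite support, so some moment differs.

For (b), take two copies of $\mathcal P_1$ and add a last variable $w$, initially $0$. Each Step sets $w:=0$. Reset sets $w:=s$ in one copy and $w:=-s$ in the other. Given the positions of the Resets, the sequence $w$ consists of zeros and of repetitions of independent variables, each distributed as some $\pm Y_l$. If the machine never halts, its distribution is the same in both copies. If the machine halts after $l$ transitions, the distributions of $w(l+1)$ differ. ∎

In particular, no computable function of two such loops bounds the least order at which their moment-based invariants differ.

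## 7 Related Work

Moosbrugger et al. [2] extend the closed forms of [1] to a larger class of loops and recover the distributions of finite-valued variables from their moments. Müllner et al. [14] compute the polynomial relations among the moments up to a fixed order. Kofnov et al. [15] estimate densities from finitely many moments. None of these methods certifies that two continuous distributions are equal.

For infinite-state programs, Chatterjee et al. [16] *refute* equivalence by synthesising martingales. Chen et al. [17] decide equivalence between certain almost-surely terminating discrete loops and loop-free specifications. Ma et al. [18] compare discrete loops through rational generating functions found from templates. These works treat guarded loops and their outputs on termination, which we do not. Bisimulation for linear stochastic systems is characterised in [19]. We know of no earlier decision procedure for bisimilarity, or for equality in distribution, that combines non-linear arithmetic with unbounded continuous draws. The use of Hilbert's basis theorem to stop a refinement is familiar from polynomial automata [20] and polynomial differential equations [21]. Theorem 2 is what makes each refinement step algebraic and computable in our setting.

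Berg [3] and Slud [4] show that many polynomials in normal variables are not determined by their moments among all distributions. Judging by its title, a note of Èidlin [5] concerns recovering the distribution of a polynomial from its moments. We have not consulted it, and we claim no novelty for Theorem 1 in the special case of polynomials in normal variables. Programs also require mixtures and non-normal draws, and Theorem 1 covers these together with guards and conditioning. Assaad [22] recovers a polynomial up to an orthogonal change of variables from moments of correlated Gaussian copies, which is a finer equivalence than equality in distribution. Belkin and Sinha [23] use Hilbert's basis theorem to show that finitely many moments identify a member of a polynomial family. They assume that moments determine the distribution, and their argument does not compute the required order.

Lowering the growth one level at a time in Lemma 2 was suggested by the relative Watson lemma of Malgrange and Ramis [24]. In Theorem 4, detecting negative counters by a vanishing factor follows [20], and testing a counter against a product over its possible values is close to a device in [25]. The signed product $\prod_t(1-X^{n_t})$ is the one used in the Prouhet–Tarry–Escott problem.

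## 8 Conclusion

Moments suffice to compare guard-free polynomial loops with standard draws, even when they do not determine the distributions involved among all measures. Finitely many moments decide equivalence over a bounded horizon, and finitely many rounds of such comparisons decide bisimilarity. Equality of all moment-based invariants is nevertheless undecidable for multi-path Prob-solvable loops. We have not implemented the algorithms or bounded their complexity. It remains open to bound the order $K$ of Theorem 2 explicitly, and to settle problem (a) of Theorem 4 for single-path loops.
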